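# Coordinating Airspace Usage with Guarantees: 0.88-Approximate Fractional Equilibria in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari et al. proposed allocating airspace through a market in which vehicles buy routes with an artificial currency and may save what they do not spend. They reduce the computation of a fractional competitive equilibrium to a fixed-point problem, for which they give an iteration without a convergence guarantee. We give a constructive counterpart of their result for markets with explicitly listed route menus and positive budgets and capacities. In polynomial time, we compute prices and a fractional allocation such that (i) every budget and capacity is respected exactly, (ii) every resource with a positive price is fully used, and (iii) every vehicle obtains at least 0.88 of the best utility it can afford. The best previous ratio known to us is 1/2, and exact optimality is PPAD-hard. Vehicles report only demands, through a proxy that obeys the law of demand. No such proxy can guarantee more than 100/109 at all prices. We also give a single-loop distributed algorithm that converges for every step size. For Hylland–Zeckhauser matching markets, the method lowers the best known polynomial-time additive error from about 0.0755 to 1/14.

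## 1 Introduction

Air taxis and delivery drones compete for sectors and vertiports of limited capacity. Their operators value routes differently and are reluctant to disclose those values. Maheshwari et al. [13] therefore propose that a service provider (SP) give each vehicle a budget of credits and post anonymous prices on the edges of a time-extended graph.

Their theory has two parts. A fractional competitive equilibrium exists [13, Proposition 4.3]. Moreover, if the weights in a budget-adjusted welfare problem solve a certain fixed-point equation, then the solution of that problem is such an equilibrium [13, Proposition 4.5]. Their algorithm searches for these weights with two nested loops. It has no convergence theorem and no bound on what a vehicle loses when the search is stopped.

Some loss is unavoidable for an efficient algorithm unless PPAD is tractable, because the model contains the matching markets of Hylland and Zeckhauser [8]. This leads to the following question:

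> How much of its best affordable utility can every vehicle be guaranteed in polynomial time, if budgets and market clearing must hold exactly and vehicles report only their demands?

We prove that the fraction is at least **0.88** (Theorem 4.8). The constant does not depend on the number of vehicles, the lengths of the routes, the budgets, or the value of saved credits. The same guarantee is reached in the limit by a distributed algorithm that has no outer loop (Theorem 5.1). A second choice of parameters gives an additive guarantee, which improves the best known approximation for matching markets (Corollary 6.1).

### 1.1 Related Works

The fixed-point formulation in [13] builds on the work of Jalota et al. [9] on Fisher markets with linear constraints. Garg, Tao and Végh [5, Theorem 1.2] show that, for concave utilities, a maximizer of Nash welfare and its dual prices clear the market and give each buyer half of her best affordable utility. We use their notion of approximation and improve the ratio for markets with route menus.

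More is known about matching markets, where each bundle is a single good and savings have no value. Approximation with inverse-polynomial error is PPAD-hard [3]. Some constant error is PPAD-hard under the PCP-for-PPAD conjecture [1], a proof of which has been announced [15]. Liu, Tao and Yan [11] achieve additive error $0.0755211+\delta$ in both spending and utility, improving the bound $1/e$ from an earlier version of their paper.

Their work is the closest to ours in method. They replace utilities by assignment weights that depend on tail probabilities, and then solve a monotone variational inequality. We share the use of a monotone surrogate and of tail probabilities. Our surrogate is different: it is an explicit demand rule governed by one scalar per vehicle. It covers bundles, unequal budgets and savings, gives a multiplicative guarantee without overspending, and has a smaller error in their setting.

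Condition (P3) below is in the spirit of the Mitjushin–Polterovich criterion for the law of demand [12, 16]. The methods we use to clear a monotone market are standard. They are accuracy certificates for the ellipsoid method [14], the Brøndsted–Rockafellar argument for monotone operators [2], and Douglas–Rachford splitting [4, 7, 10]. We include the arguments needed here.

### 1.2 Organization

Section 2 gives the model and Section 3 outlines the approach. Section 4 defines the proxy and states the main theorem. Section 5 presents the distributed algorithm, and Section 6 treats matching markets. Sections 7 and 8 discuss limitations and conclude. Appendix A contains an example, Appendices B and C contain the proofs, and Appendix D lists the notation.

## 2 Model of Advanced Air Mobility

We consider one auction of [13]. Let $E$ be the set of capacity-constrained edges of the time-extended graph, with capacities $\ell_e>0$. Each vehicle $u\in U$ has a budget $w_u>0$ and a finite, explicitly listed menu $R_u$ of routes. We treat a route as a subset of $E$ and use no other property of the graph.

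Vehicle $u$ has value $v_{u,s}$ for route $s$ and value $v_{u,\varnothing}\ge0$ for dropping out. Each saved credit is worth $\eta_u\ge0$ to it. In the notation of [13], $\eta_u=v_{u,o}/p_o$. The *gain* of a route is $g_{u,s}=v_{u,s}-v_{u,\varnothing}$.

At nonnegative prices, a route without positive gain is never better than dropping out, so we delete such routes. A vehicle left with no route drops out, which is optimal for it, and is also deleted. Put $\bar g_u=\max_s g_{u,s}>0$.

A fractional allocation to $u$ is a *lottery*
$$\xi_u\in\Delta_u=\Big\{\xi\in\mathbb R^{R_u}_{\ge0}:\ \sum_s\xi_s\le1\Big\},$$
where the remaining probability is that of dropping out. The edge flows of [13] are the loads $x(\xi_u)=\sum_s\xi_{u,s}\mathbf 1_s\in[0,1]^E$. Edge prices $p$ induce route costs $c_u(p)=(\sum_{e\in s}p_e)_{s\in R_u}$, so that $c_u(p)\cdot\xi_u=p\cdot x(\xi_u)$.

For a cost vector $c$ and a budget $b>0$, define
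$$
\begin{aligned}
\phi_u(\xi,c)&=g_u\cdot\xi+\eta_u(w_u-c\cdot\xi),\\
V_u(c,b)&=\max\{g_u\cdot\xi+\eta_u o:\ \xi\in\Delta_u,\ o\ge0,\ c\cdot\xi+o\le b\}.
\end{aligned}
$$
The utility in [13] is $v_{u,\varnothing}+\phi_u$. Since $v_{u,\varnothing}\ge0$, a multiplicative guarantee for $\phi_u$ implies the same guarantee for that utility.

## 3 High-level Overview of the Mechanism

A demand rule obeys the *law of demand* if
$$(c-c')\cdot(\xi-\xi')\le0\tag{1}$$
whenever it chooses $\xi$ at costs $c$ and $\xi'$ at costs $c'$. Markets with this property can be cleared by convex methods.

Optimal demand does not have this property. Take two routes with gains $(4,5)$, budget $1$ and $\eta=0$. At costs $(1,13/8)$ the vehicle takes the first route, and at costs $(0,1)$ it takes the second. The left side of (1) is then $3/8$.

We therefore let a proxy bid for each vehicle. Write the least cost of reaching a given gain as a sum of increments with nondecreasing marginal costs. An optimal vehicle buys all increments below a threshold and none above it. The proxy instead buys an increment of marginal cost $\sigma$ with probability $F(\sigma/\theta)$, where $F$ decreases gradually.

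The scale $\theta$ is set by a budget equation that uses a second function $G$, which overstates the cost of cheap increments. One differential inequality between $F$ and $G$ gives (1), and one pointwise inequality gives the utility guarantee. The design problem thus reduces to choosing two functions of one variable.

## 4 Auction Mechanism: Design and Analysis

**Definition 4.1.** A pair $(\xi,p)$, with $\xi_u\in\Delta_u$ and $p\in\mathbb R^E_{\ge0}$, is *clearing* if

1. $c_u(p)\cdot\xi_u\le w_u$ for every $u$;
2. $\sum_u x_e(\xi_u)\le\ell_e$ for every $e$, with equality whenever $p_e>0$.

It is an *$\alpha$-approximate fractional equilibrium* if also $\phi_u(\xi_u,c_u(p))\ge\alpha V_u(c_u(p),w_u)$ for every $u$.

The case $\alpha=1$ is the fractional competitive equilibrium of [13].

### 4.1 The Proxy Demand

**Definition 4.2.** A *profile* consists of constants $\kappa,\zeta>0$ and bounded Lipschitz functions $F,G:\mathbb R\to\mathbb R_{\ge0}$ that are continuously differentiable outside a finite set. Both functions are constant on $(-\infty,0]$, $F$ is nonincreasing, $F(0)=1$, and $G(0)>0$. Outside the finite set, they satisfy
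$$
\text{(P1)}\ \ zF\le G,\qquad
\text{(P2)}\ \ zG'\le\tfrac78G,\qquad
\text{(P3)}\ \ (G'-\kappa zF')^2\le-4\kappa GF'.
$$

Fix a profile and a vehicle, and omit the index $u$. Let $t_1<\dots<t_k=\bar g$ be the distinct gains in its menu. Put $t_0=0$ and $d_j=t_j-t_{j-1}$. For any $c\in\mathbb R^R$, possibly with negative entries, define
$$C(t)=\min\{c\cdot\xi:\ \xi\in\Delta,\ g\cdot\xi=t\},\qquad 0\le t\le\bar g.$$
This is the lower convex envelope of $(0,0)$ and the points $(g_s,c_s)$. Let $\sigma_j$ be its slope on $[t_{j-1},t_j]$, so that $\sigma_1\le\dots\le\sigma_k$. Set
$$H_c(\theta)=\theta\sum_{j=1}^k d_j\,G(\sigma_j/\theta),\qquad\theta>0.$$

**Definition 4.3.** Let $\theta^\circ$ solve $H_c(\theta^\circ)=w$, and let $\theta=\min\{\theta^\circ,1/(\zeta\eta)\}$, where $1/0=\infty$. The *proxy demand* $D(c)$ is the set of lotteries that satisfy
$$\sum_{s:\,g_s\ge t_j}\xi_s=F(\sigma_j/\theta),\qquad j=1,\dots,k,\tag{2}$$
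and that use only cheapest routes within each level of gain.

**Lemma 4.4.** *The number $\theta^\circ$ exists and is unique. The correspondence $D$ has nonempty convex values and a closed graph. It satisfies (1) for all $c,c'\in\mathbb R^R$.*

The key step is that (P3) makes $(\sigma,\log\theta)\mapsto(-\kappa F(\sigma/\theta),\,\theta G(\sigma/\theta))$ a monotone map of the plane. The proof is in Appendix B.1.

**Lemma 4.5.** *Suppose that $\alpha,\rho\in(0,1]$ and $\varepsilon\ge0$ satisfy*
$$F(z)\ge\alpha\Big[\frac{\rho\,G(z)}{\zeta}+\Big(1-\frac z\zeta\Big)_+\Big]-\varepsilon\qquad\text{for all }z\ge0.\tag{3}$$
*Then every $\xi\in D(c)$ satisfies $c\cdot\xi\le w$ and*
$$\phi(\xi,c)\ge\alpha V(c,\rho w)-\varepsilon\bar g-\frac{\max_s(-c_s)_+}{\zeta\theta}.$$

The last term vanishes when costs are nonnegative. The proof, by weak duality, is in Appendix B.2.

**Lemma 4.6.** *The following are profiles. In both, $G(z)=zF(z)$ for $z\ge1$.*

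**Profile A.** *Let $\kappa=1$ and $\zeta=3.26$. On $[0,1]$, let*
$$F(z)=1-\frac z9,\qquad G(z)=\frac{4(1+z)}9.$$
*On $[1,\zeta]$, let $F(z)=\frac89z^{-1/4}$. Let $F$ decrease linearly to zero on $[\zeta,3.7]$ and vanish afterwards. Then (3) holds with $(\alpha,\rho,\varepsilon)=(0.88002,\,1,\,0)$.*

**Profile B.** *Let $\kappa=20/7$ and $\zeta=5.26$. On $[0,1]$, let*
$$F(z)=1-\frac z{16},\qquad G(z)=\frac{15(3+4z)}{112}.$$
*For $z\ge1$, let*
$$F(z)=\min\Big\{\frac{15}{16}z^{-5/36},\ \ 0.62\Big(\frac{4z}{3\zeta}\Big)^{-25/12}\Big\}.$$
*Then (3) holds with $(\alpha,\rho,\varepsilon)=(1,\,14/15,\,0.0713)$.*

The verification is elementary and is given in Appendix B.3.

### 4.2 Existence and Computation of Approximate Equilibria

A *proxy equilibrium* is a clearing pair with $\xi_u\in D_u(c_u(p))$ for every $u$.

**Proposition 4.7.** *For every profile, a proxy equilibrium exists.*

This follows from Kakutani's theorem (Appendix B.4). By Lemmas 4.5 and 4.6, a proxy equilibrium for Profile A is a $0.88002$-approximate fractional equilibrium. Our main result makes this constructive.

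**Theorem 4.8.** *Consider a market as in Section 2, with rational data of encoding length at most $L$. Each of the following can be computed deterministically in time polynomial in $L$:*

**(a)** *a rational $0.88$-approximate fractional equilibrium;*

**(b)** *a rational clearing pair such that, for every $u$,*
$$\phi_u(\xi_u,c_u(p))\ge V_u\big(c_u(p),\tfrac{14}{15}w_u\big)-0.0714\,\bar g_u.$$

*The SP needs only $L$, the menus, budgets and capacities, and the lotteries that the proxies return, to polynomially many bits, at polynomially many posted price vectors.*

The algorithm runs the ellipsoid method on prices and averages the replies. The law of demand forces each average to be close to an actual proxy demand. A final linear program then makes clearing exact. The proof is in Appendix B.5.

The ratio in (a) is within $0.04$ of the limit for rules that obey the law of demand.

**Proposition 4.9.** *Consider two disjoint routes with gains $(4,5)$, with $w=1$ and $\eta=0$. Suppose a demand rule satisfies (1) and, at every $c\ge0$, chooses an affordable lottery with $\phi\ge\alpha V(c,1)$. Then $\alpha\le100/109<0.918$.*

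The proof is in Appendix B.6.

## 5 Algorithmic Design without Private Valuations

The ellipsoid method gives the complexity bound, but a simple price update is more natural in operation. Algorithm 1 has the message pattern of the inner loop in [13]. The SP sends prices $p$ and an expected load $y_u$ to each vehicle, and the vehicle replies with a load. There is no outer loop for adjusting budgets.

**Algorithm 1 (single-loop distributed clearing).** Fix a profile and a step size $\beta>0$. Start with $p^0=0$ and $y_u^0=0$. For $n=0,1,2,\dots$, perform two steps.

1. *Local update.* Each vehicle finds a lottery satisfying
$$\xi_u^{n+1}\in D_u\Big(c_u\big(p^n+\beta(x(\xi_u^{n+1})-y_u^n)\big)\Big)$$
and reports $x_u^{n+1}=x(\xi_u^{n+1})$.
2. *Update by the SP.* Set
$$p^{n+1}=\Big[p^n+\frac\beta{|U|}\Big(\sum_u x_u^{n+1}-\ell\Big)\Big]_+,\qquad y_u^{n+1}=x_u^{n+1}+\frac{p^n-p^{n+1}}\beta.$$

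**Theorem 5.1.** *For every profile and every $\beta>0$, the local update has a solution and the reported load is unique. With exact local updates, the prices and loads converge, and every limit point of $(\xi^n,p^n)$ is a proxy equilibrium. For any proxy equilibrium $(\xi^*,p^*)$,*
$$\sum_u\|x_u^{n+1}-y_u^n\|^2\le\frac1{n+1}\sum_u\|x(\xi_u^*)+p^*/\beta\|^2.$$
*In particular, every limit point has the utility guarantee of Theorem 4.8(a) under Profile A, and that of Theorem 4.8(b) under Profile B.*

The proof is in Appendix C.

## 6 Matching Markets: A Case Study

A Hylland–Zeckhauser market has $n$ agents, $n$ goods and utilities $v_{ij}\in[0,1]$. Following [3, 11], an *$\varepsilon$-approximate equilibrium* consists of a doubly stochastic matrix $X$ and prices with minimum zero that satisfy two conditions. Each agent spends at most $1+\varepsilon$. Each agent's utility is at most $\varepsilon$ below that of her best unit lottery of cost at most $1$.

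**Corollary 6.1.** *For rational utilities, a $1/14$-approximate Hylland–Zeckhauser equilibrium can be computed deterministically in polynomial time.*

Since $1/14<0.0715$, this improves the error $0.0755211+\delta$ of [11, Theorem 1.2]. The proof, in Appendix B.7, applies Theorem 4.8(b) with slightly enlarged supplies.

## 7 Limitations

1. Individual optimality is approximate. We do not solve the exact fixed-point problem of [13], and we make no claim about convergence of their iteration.
2. The allocations are fractional, as in the propositions of [13]. We do not analyze their rounding step.
3. Privacy has the same meaning as in [13]: valuations are never transmitted. Demands may still reveal information about them. Vehicles are assumed to follow the proxy.
4. The polynomial bound is for the algorithm of Theorem 4.8. For Algorithm 1 we prove convergence and a rate for the residual.
5. Proposition 4.9 concerns rules that obey the law of demand. It is not a hardness result for all algorithms.

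## 8 Conclusions

For explicit route menus with positive budgets and capacities, the fractional airspace market can be cleared exactly in polynomial time while every vehicle keeps at least 88% of its best affordable utility. The same proxy makes a simple distributed price update converge. The best ratio attainable under the law of demand lies between $0.88$ and $100/109$, and its exact value remains open.

## Appendix A: A Simple Example

Take two routes with gains $(1,2)$ and costs $(1,3)$, and let $w=4$ and $\eta=0$. Then $d=(1,1)$ and $\sigma=(1,2)$. Under Profile A, $H_c(\theta)=\frac49(2\theta+3)$ for $\theta\ge2$, so $\theta=3$.

The tail probabilities in (2) are $26/27$ and $25/27$. The proxy takes the second route with probability $25/27$, takes the first with probability $1/27$, and otherwise drops out. Its gain is $17/9$, against an optimum of $2$.

## Appendix B: Proof of Theoretical Results

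We use Kakutani's theorem in the following form. A correspondence from a nonempty compact convex subset of $\mathbb R^m$ to itself has a fixed point if it has nonempty convex values and a closed graph.

### B.1 Proof of Lemma 4.4

**Regularity.** The slopes $\sigma_j$ are continuous in $c$, so $H_c(\theta)$ is jointly continuous. It tends to $0$ as $\theta\to0$ because $G$ is bounded. It tends to $\infty$ as $\theta\to\infty$ because $G(0)>0$. By (P2),
$$\theta\mapsto\theta^{-1/8}H_c(\theta)\quad\text{is nondecreasing.}\tag{4}$$
Hence $H_c=w$ has a unique root $\theta^\circ$, with $H_c<w$ before it and $H_c>w$ after it. This strict change of sign makes $\theta^\circ$, and therefore $\theta$, continuous in $c$. We record that
$$H_c(\theta)\le w,\quad\text{with equality unless }\theta=1/(\zeta\eta).\tag{5}$$

The numbers $S_j=F(\sigma_j/\theta)$ satisfy $1\ge S_1\ge\dots\ge S_k\ge0$ and are continuous in $c$. Thus $D(c)$ is nonempty and convex. Using only cheapest routes within each level is a closed condition on $(c,\xi)$, so the graph is closed.

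**Cost of a lottery.** Every route satisfies $c_s\ge C(g_s)$. For any lottery $\xi'$ with tail probabilities $S'_j$, this gives
$$c\cdot\xi'\ge\sum_j d_j\sigma_jS_j'.\tag{6}$$
Equality holds for lotteries in $D(c)$. Indeed, a level $j<k$ receives positive probability only if $\sigma_j<\sigma_{j+1}$. At such a level, and at level $k$, the envelope $C$ passes through the cheapest route.

**A two-point inequality.** We claim that, for $\sigma,\sigma'\in\mathbb R$ and $\theta,\theta'>0$,
$$\kappa(\sigma-\sigma')\big(F(\sigma/\theta)-F(\sigma'/\theta')\big)\le\log\frac\theta{\theta'}\,\big(\theta G(\sigma/\theta)-\theta'G(\sigma'/\theta')\big).\tag{7}$$
Put $a=\sigma-\sigma'$ and $b=\log(\theta/\theta')$. For $t\in[0,1]$, define
$$\theta_t=\theta'e^{bt},\qquad z_t=\frac{\sigma'+at}{\theta_t},\qquad\psi(t)=b\,\theta_tG(z_t)-\kappa aF(z_t).$$
Then (7) says that $\psi(1)\ge\psi(0)$.

If $z_t$ is constant, then $\psi'=b^2\theta_tG\ge0$. Otherwise $z_t$ is analytic and nonconstant, so it meets the exceptional set of the profile only finitely often. At all other times, the identity $a=\theta_t(\dot z_t+bz_t)$ gives
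$$\psi'(t)=\theta_t\big[G\,b^2+(G'-\kappa z_tF')\,b\dot z_t-\kappa F'\,\dot z_t^2\big].$$
The bracket is a quadratic form in $(b,\dot z_t)$. Its diagonal coefficients are nonnegative, and its discriminant is nonpositive by (P3). Hence $\psi'\ge0$ at these times. Since $\psi$ is continuous, (7) follows.

**The law of demand.** Let $\xi\in D(c)$ and $\xi'\in D(c')$, and use primes for the quantities associated with $c'$. Apply (6) and its equality case at both cost vectors, and then apply (7):
$$\kappa(c-c')\cdot(\xi-\xi')\le\kappa\sum_jd_j(\sigma_j-\sigma_j')(S_j-S_j')\le\log\frac\theta{\theta'}\,\big(H_c(\theta)-H_{c'}(\theta')\big).$$
If $\theta>\theta'$, then $\theta'<1/(\zeta\eta)$. By (5), $H_{c'}(\theta')=w\ge H_c(\theta)$, so the right side is nonpositive. The case $\theta<\theta'$ is symmetric, and the right side is zero if $\theta=\theta'$. ∎

Together with Kakutani's theorem, the lemma gives a fact that we use twice:
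$$\text{for every continuous }h:\Delta\to\mathbb R^R,\text{ some }\xi\in\Delta\text{ satisfies }\xi\in D(h(\xi)).\tag{8}$$

### B.2 Proof of Lemma 4.5

Put $z_j=\sigma_j/\theta$ and $o=w-H_c(\theta)$. By (5), $o\ge0$ and $o/(\zeta\theta)=\eta o$. The equality case of (6) and (P1) give
$$c\cdot\xi=\theta\sum_jd_jz_jF(z_j)\le H_c(\theta)\le w.$$
So $\xi$ is affordable, and
$$\phi(\xi,c)\ge\sum_jd_jF(z_j)+\eta o.\tag{9}$$

Consider any plan that is feasible with budget $\rho w$, and let $t$ be the gain of its lottery. Its savings lie between $0$ and $\rho w-C(t)$. Since $\eta\le1/(\zeta\theta)$, its value is at most
$$t+\frac{\rho w-C(t)}{\zeta\theta}\le\frac{\rho w}{\zeta\theta}+\sum_jd_j\Big(1-\frac{z_j}\zeta\Big)_+.$$
Substituting $w=H_c(\theta)+o$ and using $\rho\le1$, we obtain
$$V(c,\rho w)\le\sum_jd_j\Big[\frac{\rho\,G(z_j)}\zeta+\Big(1-\frac{z_j}\zeta\Big)_+\Big]+\eta o.\tag{10}$$

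Because $F$ and $G$ are constant on $(-\infty,0]$, inequality (3) extends to $z<0$ with an additional loss of at most $|z|/\zeta$. Moreover,
$$\sum_jd_j=\bar g,\qquad\sum_jd_j(-\sigma_j)_+=-\min_tC(t)=\max_s(-c_s)_+.$$
Sum the extended inequality (3) at the points $z_j$ with weights $d_j$. Comparing the result with (9) and (10) proves the lemma. ∎

### B.3 Proof of Lemma 4.6

In both profiles the pieces agree at their endpoints, $F$ is nonincreasing, and both functions are bounded and Lipschitz. Conditions (P1)–(P3) are immediate for $z<0$ and on an interval where $F=G=0$.

On a piece where $G=zF>0$, put $h=-zF'/F$. Then (P1) holds with equality, and (P2) and (P3) become
$$h\ge\tfrac18,\qquad(1+(\kappa-1)h)^2\le4\kappa h.\tag{11}$$

**Profile A: conditions (P1)–(P3).** On $[0,1]$,
$$G-zF=\frac{(1-z)(4-z)}9\ge0,\qquad\frac{zG'}G\le\frac12,$$
and (P3) reads $(4+z)^2\le16(1+z)$, which holds. For $\kappa=1$, (11) says that $h\ge1/4$. We have $h=1/4$ on $(1,\zeta)$ and $h=z/(3.7-z)>1$ on $(\zeta,3.7)$.

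**Profile A: inequality (3).** Let $\alpha=0.88002$.

For $z\ge\zeta$, the inequality follows from $3.7\alpha<\zeta$ and the fact that $F$ vanishes beyond $3.7$.

For $1\le z\le\zeta$, it is equivalent to
$$F(z)(\zeta-\alpha z)-\alpha(\zeta-z)\ge0.$$
The convex function $\frac89z^{-1/4}$ lies above its tangent at $z=(8/7)^4$. Therefore
$$F(z)\ge\frac{35}{36}-\frac{16807}{147456}z\ge\frac{35}{36}-0.114z.$$
After substitution, the expression to be bounded is at least
$$0.10032z^2-0.3472z+0.30057.$$
This is positive, because $0.3472^2<0.12055<0.12061<4(0.10032)(0.30057)$.

On $[0,1]$, both sides of (3) are affine, so it suffices to check the endpoints. The point $z=1$ was just covered. At $z=0$ we have $\alpha(\zeta+4/9)<3.25999<\zeta$, as required.

**Profile B: conditions (P1)–(P3).** On $[0,1]$,
$$G-zF=\frac{(1-z)(45-7z)}{112}\ge0,\qquad\frac{zG'}G\le\frac47,$$
and (P3) reads $(3+z)^2\le3(3+4z)$, which holds. For $z>1$, $h$ is $5/36$ or $25/12$, and both exceed $1/8$. The second condition in (11) is $(7+13h)^2\le560h$. For these two values it reads $100489\le100800$ and $167281\le168000$.

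**Profile B: inequality (3).** Put $y=z/\zeta$ and $\rho=14/15$. Let $F_1$ and $F_2$ be the two power functions in the minimum, in the order listed.

For $1\le z\le\zeta$, we must show that
$$F_i(z)(1-\rho y)-(0.9287-y)\ge0,\qquad i=1,2.$$
The tangent to $F_1$ at $z=2$ and the tangent to $F_2$ at $y=3/4$ give, for $0<y\le1$,
$$F_1\ge0.969-0.311y,\qquad F_2\ge1.9-1.72y.$$
The two expressions are therefore at least
$$0.29y^2-0.2154y+0.0403\qquad\text{and}\qquad1.6053y^2-2.4934y+0.9713.$$
Both discriminants are negative:
$$0.2154^2<0.0465<4(0.29)(0.0403),\qquad2.4934^2<6.22<4(1.6053)(0.9713).$$

For $z\ge\zeta$, we must show that $F(z)(\rho y-1)\le0.0713$. This is immediate if $\rho y\le1$. Otherwise use $F\le F_2$. The function $F_2\cdot(\rho y-1)$ is largest at $\rho y=25/13$, where it equals
$$0.62\cdot\frac{12}{13}\Big(\frac{91}{250}\Big)^{25/12}<0.07.$$

On $[0,1]$, both sides of (3) are again affine, and $z=1$ has been covered. At $z=0$ we have $\rho G(0)/\zeta=0.375/5.26<0.0713$. ∎

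### B.4 Proof of Proposition 4.7

Put
$$W=\sum_uw_u,\qquad\ell_{\min}=\min_e\ell_e,\qquad P=\frac{W+1}{\ell_{\min}},\qquad B=[0,P]^E.$$
Apply Kakutani's theorem on $\prod_u\Delta_u\times B$ to
$$(\xi,p)\mapsto\prod_uD_u(c_u(p))\times\operatorname*{argmax}_{q\in B}\ q\cdot\Big(\sum_ux(\xi_u)-\ell\Big).$$
At a fixed point all budgets hold, by the first step of Appendix B.2, which does not use (3).

An overloaded edge would have price $P$. Total spending would then exceed $W$, which is impossible. An edge with spare capacity has price zero. So the fixed point is clearing. ∎

### B.5 Proof of Theorem 4.8

Use Profile A for (a) and Profile B for (b), and keep $W$, $P$ and $B$ from Appendix B.4. Let $\delta=4^{-m}$, where $m$ is chosen at the end. The letter $M$ denotes a bound of the form $2^{\operatorname{poly}(L)}$ that is **independent of $\delta$** and may increase from line to line. We call a quantity *negligible* if its absolute value is at most $M\sqrt\delta$.

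We use one stability estimate. If $\|c-c'\|_\infty\le\tau$, then
$$V_u(c',b)\le(1+\tau/b)\,V_u(c,b).\tag{12}$$
Indeed, multiplying a plan $(\xi,o)$ that is feasible at $c'$ by $b/(b+\tau)$ makes it feasible at $c$.

**Step 1: Evaluating a proxy.** Given a rational $q\in B$, the vehicle computes its slopes and cheapest routes at $c=c_u(q)$ exactly. For every $\theta$, we have $H_c(\theta)\le\theta\bar g\sup G$. For both profiles, we also have $H_c(\theta)\ge\theta\bar gG(0)$ once $\theta\ge\sigma_k$. Hence $\theta^\circ$ and $\theta$ lie in $[1/M,M]$. The lower bound holds for every cost vector.

On this interval $H_c$ is $M$-Lipschitz. It can be evaluated to any required number of bits in polynomial time, since its pieces involve only fixed rational powers. Bisection therefore finds a point $\tilde\theta$ at which $H_c$ is as close to $w$ as required. By (4),
$$|\log(\tilde\theta/\theta^\circ)|\le8\,|\log(H_c(\tilde\theta)/w)|.$$
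Since $F$ is Lipschitz, the vehicle can compute a rational lottery within distance $\delta$ of $D_u(c_u(q))$. The time is polynomial in $L$, $m$ and the encoding length of $q$.

**Step 2: A certificate.** We use the central-cut ellipsoid method [6, Theorem 3.2.1]. Suppose that each query point is answered with a halfspace whose boundary passes through it. Then, in oracle-polynomial time, the method encloses the part of $B$ satisfying all the answers in an ellipsoid of volume below any prescribed positive rational.

Answer a query outside $B$ with a coordinate halfspace containing $B$. At a query $q^i\in B$, collect lotteries $\xi_u^i$ as in Step 1 and put
$$a^i=\ell-\sum_ux(\xi_u^i).$$
If $a^i=0$, stop. Otherwise answer with $\{p:a^i\cdot(q^i-p)\ge0\}$.

Suppose some $p\in B$ satisfies $a^i\cdot(q^i-p)>\delta$ for all $i$. Then the remaining part of $B$ contains a cube of side
$$\min\{P/2,\ \delta/(\|\ell\|_1+|U||E|)\}.$$
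Run the method until the volume is smaller than that of this cube. On termination, no such $p$ exists. By the minimax theorem, there is a probability vector $\pi$ on the queries in $B$ such that
$$\sum_i\pi_i\,a^i\cdot(q^i-p)\le\delta\qquad\text{for all }p\in B.\tag{13}$$
Since $B$ is a box, a linear program of polynomial size finds $\pi$.

Let $\bar q$, $\bar\xi_u$ and $\bar a$ be the $\pi$-averages. Write $c_u^i=c_u(q^i)$ and $\bar c_u=c_u(\bar q)$, and define
$$\Gamma_u=\bar c_u\cdot\bar\xi_u-\sum_i\pi_i\,c_u^i\cdot\xi_u^i=-\frac12\sum_{i,j}\pi_i\pi_j(c_u^i-c_u^j)\cdot(\xi_u^i-\xi_u^j).$$
The law of demand and Step 1 give $\Gamma_u\ge-M\delta$. The left side of (13) equals $\bar a\cdot(\bar q-p)+\sum_u\Gamma_u$. Taking first $p=\bar q$ and then an arbitrary $p$, we obtain
$$\Gamma_u\le M\delta,\qquad\bar a\cdot(\bar q-p)\le M\delta\quad\text{for all }p\in B.\tag{14}$$

**Step 3: The averages are close to proxy demands.** By (8), there is $\xi_u'\in D_u(c_u')$ with $c_u'=\bar c_u+\xi_u'-\bar\xi_u$. This pair is used only in the analysis. By the law of demand and (14),
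$$
\begin{aligned}
\|\bar\xi_u-\xi_u'\|^2&=(\bar c_u-c_u')\cdot(\bar\xi_u-\xi_u')\\
&=\sum_i\pi_i(c_u^i-c_u')\cdot(\xi_u^i-\xi_u')+\Gamma_u\ \le\ M\delta.
\end{aligned}
$$
So $(\bar c_u,\bar\xi_u)$ is at negligible distance from $(c_u',\xi_u')$.

Apply Lemma 4.5 at $c_u'$. Its last term is negligible, because $\bar c_u\ge0$ and $\theta\ge1/M$. By (12), the pair $(\bar\xi,\bar q)$ satisfies the budgets and the utility guarantee of the profile up to negligible additive errors.

**Step 4: Approximate clearing.** In (14), let $p$ agree with $\bar q$ except in coordinate $e$, where it is $0$ or $P$. This gives
$$\bar a_e\bar q_e\le M\delta,\qquad-\bar a_e(P-\bar q_e)\le M\delta.$$
For sufficiently small $\delta$, total spending is at most $W+1/2$. If $\bar a_e<0$, it follows that $\bar q_e\ell_e\le W+1/2$, and so $P-\bar q_e\ge1/(2\ell_{\min})$. Hence every overload is negligible.

Let $E_+=\{e:\bar q_e>\sqrt\delta\}$. By the first inequality, the spare capacity on every edge of $E_+$ is also negligible.

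**Step 5: Exact clearing.** Consider the polytope of pairs $(\xi,\tau)\in\prod_u\Delta_u\times[0,1]$ satisfying
$$\sum_ux_e(\xi_u)\le\ell_e+\tau\quad(e\in E),\qquad\sum_ux_e(\xi_u)\ge\ell_e-\tau\quad(e\in E_+).$$
Its description has length polynomial in $L$, independently of $\delta$. By Cramer's rule, each vertex has $\tau=0$ or $\tau\ge1/M$.

By Step 4, the polytope contains a point $(\bar\xi,\bar\tau)$ with $\bar\tau$ negligible. Write this point as a convex combination of vertices. The total weight on vertices with $\tau>0$ is at most $M\bar\tau$, which is negligible. Removing these vertices and renormalizing gives a point of the face $\tau=0$ at negligible distance from $(\bar\xi,0)$. By linear programming, compute a point $(\hat\xi,0)$ of this face nearest to $(\bar\xi,0)$ in the maximum norm.

Let $\tilde p$ equal $\bar q$ on $E_+$ and zero elsewhere. Put
$$\hat p=\tilde p\Big/\max\Big\{1,\ \max_u\frac{c_u(\tilde p)\cdot\hat\xi_u}{w_u}\Big\}.$$
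The pair $(\hat\xi,\hat p)$ is rational and clearing. The denominator exceeds $1$ by at most a negligible amount. Thus, by (12), the utility guarantee of the profile still holds up to a negligible error.

**Step 6: Absorbing the error.** Every route costs at most $P|E|$. Hence
$$V_u(c_u(\hat p),w_u)\ge\bar g_u\min\{1,\ w_u/(P|E|)\}\ge1/M.$$
Choose $m$ to be a sufficiently large polynomial in $L$. Then all the smallness requirements above hold, and the final error is below both $0.00002\,V_u(c_u(\hat p),w_u)$ and $0.0001\,\bar g_u$. The constants of Lemma 4.6 now give (a) and (b).

The only computation that uses valuations is Step 1, which each vehicle performs locally. ∎

### B.6 Proof of Proposition 4.9

Let $\xi$ be chosen at $c=(1,13/8)$ and $\xi'$ at $c'=(0,1)$. The first route is affordable at $c$ and the second at $c'$. Thus $g\cdot\xi\ge4\alpha$ and $g\cdot\xi'\ge5\alpha$. Observe that
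$$c-c'=(1,\tfrac58)=\tfrac23g-\tfrac53c=\tfrac52(1,1)-\tfrac38g.$$
Using $c\cdot\xi\le1$, then (1), and then $\xi'_1+\xi'_2\le1$, we obtain
$$\tfrac83\alpha-\tfrac53\le(c-c')\cdot\xi\le(c-c')\cdot\xi'\le\tfrac52-\tfrac{15}8\alpha.$$
This rearranges to $\alpha\le100/109$. ∎

### B.7 Proof of Corollary 6.1

Let $\gamma=10^{-5}$. Make each good a one-edge route of capacity $1+\gamma$. Give agent $i$ the gains $v_{ij}$, budget $1$ and $\eta_i=0$. Routes and agents deleted as in Section 2 receive zero allocation for now.

Compute $(\xi,p)$ by Theorem 4.8(b), and put $X^0=\xi/(1+\gamma)$. All row and column sums of $X^0$ are at most $1$, and every column with a positive price sums to $1$. The total mass is less than $n$, so some price is zero.

The total row deficit equals the total column deficit. We can therefore complete $X^0$ greedily to a doubly stochastic matrix $X$. Only free goods are added, so spending does not change and utility does not decrease.

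Output $X$ with prices $\frac{15}{14}p$. Each agent spends at most $1+1/14$. A unit lottery that costs at most $1$ at these prices costs at most $14/15$ at $p$, so its value is at most $V_i(c_i(p),14/15)$. Since utilities lie in $[0,1]$,
$$\sum_jv_{ij}X_{ij}\ge g_i\cdot\xi_i-\gamma\ge V_i\big(c_i(p),\tfrac{14}{15}\big)-0.07141.$$
Finally, $0.07141<1/14$. Agents whose utilities are all zero satisfy the utility condition trivially. ∎

## Appendix C: Convergence of Algorithm 1

We prove Theorem 5.1. The local update has a solution by (8).

**Complementary states.** Call a state $(y,p)$ *complementary* if
$$p\ge0,\qquad\sum_uy_u\le\ell,\qquad p\cdot\Big(\ell-\sum_uy_u\Big)=0.$$
The initial state is complementary. So is each later state. To see this, let $b$ be the vector inside the positive part in the price update. Then $p^{n+1}=b_+$ and $\sum_uy_u^{n+1}-\ell=(|U|/\beta)(b-b_+)$.

Take two complementary states, and write $\partial$ for the difference between corresponding quantities. Then
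$$\partial p\cdot\sum_u\partial y_u=p\cdot\Big(\ell-\sum_uy_u'\Big)+p'\cdot\Big(\ell-\sum_uy_u\Big)\ge0.\tag{15}$$
Represent a state by $r=(y_u+p/\beta)_{u\in U}$. By (15),
$$\|\partial r\|^2\ge\|\partial y\|^2+|U|\,\|\partial p\|^2/\beta^2.$$
So $r$ determines a complementary state, and does so continuously.

**One iteration.** Let $x_u$ be the reported loads, and let $\tilde p_u=p+\beta(x_u-y_u)$ be the prices used in the local update. The next state is represented by $r^+_u=x_u+p/\beta$, so $r_u-r_u^+=y_u-x_u$. For two complementary states,
$$\langle\partial r^+,\ \partial r-\partial r^+\rangle=\frac1\beta\Big(\partial p\cdot\sum_u\partial y_u-\sum_u\partial\tilde p_u\cdot\partial x_u\Big)\ge0,$$
by (15) and the law of demand. Consequently,
$$\|\partial r^+\|^2+\|\partial r-\partial r^+\|^2\le\|\partial r\|^2.\tag{16}$$
Taking the two states equal shows that the reported loads are unique. It also follows that $r\mapsto r^+$ is nonexpansive.

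**The rate.** By Proposition 4.7, a proxy equilibrium $(\xi^*,p^*)$ exists. The state with $y_u=x(\xi_u^*)$ and $p=p^*$ is complementary and is fixed by the iteration. Let $r^*$ represent it.

Apply (16) to $r^n$ and $r^*$, and sum over $n$. Since $r^0=0$,
$$\sum_{n\ge0}\|r^n-r^{n+1}\|^2\le\|r^*\|^2.$$
The summands are nonincreasing, by nonexpansiveness. The $n$-th summand equals $\sum_u\|x_u^{n+1}-y_u^n\|^2$, which gives the stated rate.

**Convergence.** The sequence $r^n$ is bounded, so a subsequence of states converges to a complementary state. This state is fixed, because the iteration is continuous and $r^n-r^{n+1}\to0$. By (16), the distance from $r^n$ to its representative is nonincreasing. Hence the whole sequence converges, say to $(y^\infty,p^\infty)$.

It follows that $x_u^n\to y_u^\infty$ and that the local prices converge to $p^\infty$. Since $D_u$ has a closed graph, every limit point of $\xi_u^n$ lies in $D_u(c_u(p^\infty))$ and has load $y_u^\infty$. Proxy demands are affordable and the limit state is complementary, so every limit point is a proxy equilibrium. Lemmas 4.5 and 4.6 give the utility guarantees. ∎

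## Appendix D: Table of Notations

| Notation | Description |
|---|---|
| $E,\ \ell,\ p$ | Capacity-constrained edges, capacities, prices |
| $U,\ R_u,\ w_u$ | Vehicles, route menus, budgets |
| $g_{u,s},\ \bar g_u,\ \eta_u$ | Gain of a route, largest gain, value of a saved credit |
| $\xi_u,\ x(\xi_u),\ c_u(p)$ | Lottery, its edge loads, route costs |
| $\phi_u,\ V_u$ | Obtained and best affordable utility, net of $v_{u,\varnothing}$ |
| $d_j,\ \sigma_j$ | Size and marginal cost of the $j$-th increment of gain |
| $F,\ G,\ \kappa,\ \zeta$ | Profile |
| $\theta,\ D_u$ | Scale of the proxy, proxy demand |
| $y_u,\ \beta$ | Expected load and step size in Algorithm 1 |
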